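# No Polynomial-Time Test Matches the Power of the Conditional Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional likelihood ratio (CLR) test requires a global minimization, and grid approximations can destroy its power. This paper asks whether any fast procedure retains that power uniformly over designs. In linear IV models with $k$ instruments and many endogenous regressors, the answer is no. Unless NP = RP, every polynomial-time test of level $\alpha$ has limiting power at most $\alpha$ along some sequence of designs on which the power of the exact CLR test tends to one. Under the randomized exponential time hypothesis, we determine the best power that a polynomial-time test can guarantee on such sequences: it is exactly that of the Anderson–Rubin test. Under the same hypothesis, retaining the power of the CLR test with $q$ endogenous regressors takes time $k^{\Omega(q)}$, even with independent observations and dummy instruments. The bounds apply to all tests, whether or not they minimize an objective function.

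## 1 Introduction

The conditional likelihood ratio (CLR) test of Moreira (2003) controls size in linear instrumental variable (IV) models however weak the instruments are. With one endogenous regressor and homoskedastic errors, it is also close to optimal (Andrews, Moreira, and Stock, 2006). Andrews and Mikusheva (2016) and Moreira and Moreira (2019) define the test for heteroskedastic and autocorrelated (HAC) errors. In that setting, Moreira, Ridder, and Sharifvaghefi (2026) find designs in which it has power near one, while the Lagrange multiplier and conditional quasi-likelihood ratio tests have power near their size.

The price of this power is a global minimization of the continuously updating GMM (CU–GMM) objective. Moreira and Sharifvaghefi (2026) show that minimizing over a deterministic grid can reduce power to zero. They call for implementations whose guarantees hold uniformly over designs, and they note that adaptive refinement and multi-start searches come with no such guarantee. Moreira, Newey, and Sharifvaghefi (2026) and Borelli, Exel, Moreira, and Sharifvaghefi (2026) give exact algebraic methods. With several endogenous regressors, these require solving polynomial systems or multiparameter eigenvalue problems.

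This leaves open whether a uniform guarantee can be had cheaply. A researcher needs only a valid test with the power of the CLR test. Such a test might use a better search, a convex relaxation, or an unrelated statistic. We show that none of these can succeed, under standard assumptions of complexity theory. Let $k$ be the number of instruments, $q$ the number of endogenous regressors, and $\lambda$ the noncentrality of the Anderson–Rubin (AR) statistic.

1. Every polynomial-time test has trivial limiting power on some sequence of HAC designs where the CLR test has power tending to one (Theorem 1).
2. On sequences with $\lambda/\sqrt{k}\to\beta$ where the CLR test has power tending to one, the best power that a polynomial-time test can guarantee is that of the AR test (Theorem 2).
3. For fixed large $q$, avoiding the first failure takes time $k^{\Omega(q)}$, even under heteroskedasticity alone (Theorem 3). The CLR statistic itself can be computed in time $k^{O(q)}$.

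These results do not follow from hardness of the minimization, which is known for related problems such as weighted low-rank approximation (Gillis and Glineur, 2011). A test returns one bit and may ignore the objective. Moreover, a reduction that knew the alternative would know the direction of the mean, and a one-sided test in that direction is fast and powerful. We therefore hide the direction. It encodes a hash of the unique solution of a Boolean formula that is written into the known variance matrix. A test with too much power recognizes the hash, and the decoder of Goldreich and Levin (1989) then recovers the solution.

Computational lower bounds for testing usually rest on average-case conjectures, as in Berthet and Rigollet (2013) and Ma and Wu (2015). Moitra and Wein (2023) obtain an exact power bound for efficient tests in the spiked Wigner model from a conjecture of that type. We use only worst-case assumptions. The closest precedent in this respect is Zhang, Wainwright, and Jordan (2014), who use an ill-conditioned known design to bound the risk of efficient sparse regression estimators.

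Our results concern uniform guarantees. The designs are artificial, their condition numbers grow polynomially in $k$, and $q$ is large. They do not suggest that the CLR test is hard to use with one or two endogenous regressors.

Section 2 gives the model and the assumptions. Section 3 states the results. Section 4 constructs the designs, and Section 5 concludes. All proofs are in the supplement that follows.

**Notations:** $C,C_0,C_1$ are finite positive constants, and $C$ may change from line to line. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $x_+=\max(x,0)$, $\Phi$ for the standard normal distribution function, and $\mathbb F_2$ for the field with two elements. A quantity is *polynomially bounded* if it is at most $k^C$ for an absolute constant $C$. The level $\alpha\in(0,1)$ is fixed.

## 2 Hypothesis testing in the linear IV model

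### 2.1 Setup and Notation

Let $y$ be the outcome vector, $D$ the matrix of $q$ endogenous regressors, and $Z$ the matrix of $k\ge q$ instruments. We work with the $k\times(q+1)$ reduced-form statistic $R=(Z'Z)^{-1/2}Z'(y,D)$.

**Assumption 1 (Gaussian reduced form).** $\operatorname{vec}(R)\sim\mathcal N(\operatorname{vec}(\mu\theta^*,\mu),\Sigma)$, where $\mu\in\mathbb R^{k\times q}$ and $\theta^*\in\mathbb R^q$ are unknown, and $\Sigma$ is known and positive definite.

A *design* is a triple $(\Sigma,\mu,\theta^*)$. With HAC errors, $\Sigma$ is unrestricted. We test $H_0:\theta^*=0$. Any other null value $\theta_0$ reduces to this one on replacing $y$ by $y-D\theta_0$.

**Example 1.** Suppose the observations are independent, the instruments are indicators of $k$ disjoint groups, and the error variance matrix differs across groups. Then the rows of $R$ are independent, each with its own unrestricted variance matrix. We call such designs *grouped*.

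With $b(\theta)=(1,-\theta')'$, the moments and their covariances are
$$g(\theta)=Rb(\theta),\qquad \Sigma(\theta,\tilde\theta)=[b(\theta)'\otimes I_k]\,\Sigma\,[b(\tilde\theta)\otimes I_k].$$

### 2.2 Conditional likelihood ratio test

The CU–GMM objective and the likelihood ratio statistic are
$$Q(\theta)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta),\qquad LR=Q(0)-\inf_{\theta\in\mathbb R^q}Q(\theta).$$
The process $h(\theta)=g(\theta)-\Sigma(\theta,0)\Sigma(0,0)^{-1}g(0)$ is independent of $g(0)$. The CLR test rejects when $LR>c_\alpha(h)$, where
$$c_\alpha(h)=\min\{c:\Pr\nolimits_{H_0}(LR>c\mid h)\le\alpha\}.$$

The test of Anderson and Rubin (1949) compares $Q(0)$ with a $\chi^2_k$ quantile. Its noncentrality is $\lambda=(\mu\theta^*)'\Sigma(0,0)^{-1}\mu\theta^*$. Along every sequence of designs with $k\to\infty$ and $\lambda/\sqrt k\to\beta$, its power tends to
$$\Pi(\beta)=\Phi\big(\beta/\sqrt2-\Phi^{-1}(1-\alpha)\big).\tag{1}$$

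### 2.3 Running time

We exclude designs that are difficult only because they involve extreme numbers. Fix a sufficiently large absolute constant $C_0$. Let $\mathcal D$ be the class of designs in which:

- the entries of $\Sigma$ are integer multiples of $2^{-\lceil C_0\log_2k\rceil}$;
- the eigenvalues of $\Sigma$ lie in $[k^{-C_0},k^{C_0}]$;
- $\|\mu\|$ and $\|\theta^*\|$ are at most $k^{C_0}$.

A *test* is a randomized algorithm that receives $k$, $q$, and $\Sigma$, reads binary digits of the entries of $R$, and accepts or rejects. Reading a digit $j$ places after the binary point takes at least $j$ steps. The running time is a nondecreasing bound $\mathcal T(k)$ on the number of steps, including those spent processing $\Sigma$. A test has *level $\alpha$* if its null rejection probability is at most $\alpha+o(1)$ as $k\to\infty$, uniformly over $\mathcal D$.

A *formula* is a conjunction of clauses, each a disjunction of at most three Boolean variables or their negations. Each theorem uses one of the following assumptions.

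**Assumption 2 (NP $\ne$ RP).** No bounded-error randomized algorithm decides in polynomial time whether a formula is satisfiable.

**Assumption 3 (Randomized exponential time hypothesis).** For some $\delta>0$, no bounded-error randomized algorithm decides in time $O(2^{\delta n})$ whether a formula in $n$ variables is satisfiable.

## 3 Non-convex optimization and the power of fast tests

We use designs in which the conditioning statistic has very little noise. Take a $k\times k$ matrix function $A(\theta)=A_0+\sum_{j=1}^q\theta_jA_j$ with $A_0$ invertible, a matrix $M\in\mathbb R^{k\times q}$, and $\sigma>0$. Let $\xi\in\mathbb R^k$ and $\eta\in\mathbb R^{k\times q}$ have independent standard normal entries. For $m\in\mathbb R^k$, let $P_m$ be the law of the matrix $R$ with columns
$$R_0=A_0S,\qquad R_j=M_j+\sigma\eta_j-A_jS\quad(1\le j\le q),\qquad\text{where } S=m+\xi.\tag{2}$$
The map from $(\xi,\eta)$ to $R$ is invertible, so $\Sigma$ is positive definite. It does not depend on $m$. Direct calculation gives
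$$g(\theta)=A(\theta)S-(M+\sigma\eta)\theta,\qquad \Sigma(\theta,\theta)=A(\theta)A(\theta)'+\sigma^2\|\theta\|^2I_k,\tag{3}$$
as well as $Q(0)=\|S\|^2$ and $h(\theta)=-(M+\sigma\eta)\theta$.

Where $A(\theta)$ is invertible, put
$$m(\theta)=A(\theta)^{-1}M\theta,\qquad G(\theta)=2m(\theta)'\xi-\|m(\theta)\|^2.$$
Then $P_0$ is a null design. Also, $\mathbb E g(\theta^*)=0$ under $P_{m(\theta^*)}$, so this law is a design with parameter $\theta^*$ and noncentrality $\lambda=\|m(\theta^*)\|^2$.

For small $\sigma$, the model resembles a nonlinear regression of $S$ on $m(\theta)$. To control the comparison on all of $\mathbb R^q$, we distinguish two kinds of points:

- $\theta$ is *regular* if $A(\theta)$ is invertible and $\sigma\|\theta\|\,\|A(\theta)^{-1}\|\le k^{-4}$;
- $\theta$ is *remote* if some $a\ne0$ satisfies $|a'M\theta|\ge3k^2\big(\|A(\theta)'a\|+\sigma\|\theta\|\|a\|\big)$.

Let $\mathcal E=\{\|\xi\|\le k,\ \|\eta\|_F\le k^2\}$. Markov's inequality gives $\Pr(\mathcal E)\ge1-2/k$.

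**Proposition 1.** *Let $k\ge3$.*

*(i) Under $P_0$ and on $\mathcal E$, we have $Q(0)-Q(\theta)\le G(\theta)_++1$ at every regular $\theta$, and $Q(0)-Q(\theta)\le0$ at every remote $\theta$.*

*(ii) Let $\theta^*$ be regular, with $\lambda=\|m(\theta^*)\|^2>0$. For every $c\ge0$, the power of the CLR test at $P_{m(\theta^*)}$ is at least*
$$\Phi\Big(\frac{\lambda-c-1}{2\sqrt\lambda}\Big)-\frac{P_0(LR>c)}{\alpha}-\frac2k.$$

The CLR test is therefore powerful when few directions $m(\theta)$ can fit the noise. We will arrange that the relevant direction is hard to find.

Let $\Psi$ range over a class of formulas in $n$ variables, each with exactly one satisfying assignment $w\in\mathbb F_2^n$. Let $J$ range over $\mathbb F_2^{\ell\times n}$, where $\ell=\ell(n)\le n$. A *hard family with bound $\bar\pi$* assigns to each $(\Psi,J)$ a triple $(A,M,\sigma)$, a regular point $\theta^*$, and vectors $m_u\in\mathbb R^k$ indexed by $u\in\mathbb F_2^\ell$. These must satisfy the following conditions as $n\to\infty$, uniformly in $(\Psi,J)$.

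- **(F1)** We have $k\ge n$, and $P_0$ and $P_{m(\theta^*)}$ belong to $\mathcal D$. From $(\Psi,J,u)$ one can compute $\Sigma$ exactly, and $(A,M,\sigma,m_u)$ to $j$ digits, in time $(k+j)^C$ with $C$ absolute.
- **(F2)** $\|m(\theta^*)-m_{Jw}\|\to0$.
- **(F3)** The power of the CLR test at $P_{m(\theta^*)}$ tends to one.
- **(F4)** Every test of level $\alpha$ satisfies $2^{-\ell}\sum_uP_{m_u}(\text{reject})\le\bar\pi+o(1)$.

The laws $P_{m_u}$ need not belong to the IV model. They are used only for simulation.

**Proposition 2.** *Consider a hard family with bound $\bar\pi$ and at most $k_n$ instruments. Suppose a test of level $\alpha$ with running time $\mathcal T$ satisfies*
$$\liminf_{n\to\infty}\ \min_{\Psi,J}P_{m(\theta^*)}(\mathrm{reject})>\bar\pi.$$
*Then a randomized algorithm finds $w$ from $\Psi$, with probability at least $2/3$, in time $O\big(2^\ell(k_n+\mathcal T(k_n))^{C_1}\big)$, where $C_1$ is absolute.*

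Section 4 constructs hard families. Combining them with Proposition 2 gives the main results.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every polynomial-time test of level $\alpha$, there is a sequence of designs in $\mathcal D$ with $k\to\infty$ along which*
$$\Pr(LR>c_\alpha(h))\to1\qquad\text{and}\qquad\limsup\Pr(\text{the test rejects})\le\alpha.$$

**Corollary 1.** *Under the same assumptions, the supremum over $\mathcal D$ of the power lost by any polynomial-time test of level $\alpha$, relative to the CLR test, is at least $1-\alpha$.*

A test that ignores the data and rejects with probability $\alpha$ loses no more than this. The corollary covers data-dependent grids, adaptive refinement, multi-start searches, and convex relaxations, whenever they control size and run in polynomial time.

Larger noncentralities must eventually help, because the AR test is fast. The next theorem shows that no fast test is guaranteed to benefit more than the AR test does.

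**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and let $\beta>0$. For every polynomial-time test of level $\alpha$, there is a sequence of designs in $\mathcal D$ with $k\to\infty$ and $\lambda/\sqrt k\to\beta$ along which*
$$\Pr(LR>c_\alpha(h))\to1\qquad\text{and}\qquad\limsup\Pr(\text{the test rejects})\le\Pi(\beta).$$

By (1), the AR test attains $\Pi(\beta)$ on every such sequence, so the bound is exact. The gap is large. For the variance matrices and alternatives constructed in the proof, the CLR test is consistent as soon as $\lambda\to\infty$, whereas the AR test needs $\lambda/\sqrt k\to\infty$.

Theorems 1 and 2 use dependent errors and let $q$ grow. Neither is needed for a lower bound on running time.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. There is a constant $c>0$ with the following property. Fix $q\ge1/c$, and consider a test that has level $\alpha$ and running time $O(k^{cq})$ on the grouped designs in $\mathcal D$ with $q$ endogenous regressors. Then there is a sequence of such designs with $k\to\infty$ along which*
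$$\Pr(LR>c_\alpha(h))\to1\qquad\text{and}\qquad\limsup\Pr(\text{the test rejects})\le\alpha.$$

For comparison, $Q$ is a ratio of polynomials of degree at most $2k$ in $q$ variables. Whether it falls below a given number can therefore be decided in $k^{O(q)}$ operations (Renegar, 1992). Bisection then gives $LR$, and simulating a critical value repeats the calculation. The exponent in Theorem 3 thus has the same order as the exponent in the cost of global minimization.

## 4 Designs

### 4.1 Design with HAC errors

Take integers $r,B\ge1$, and put $\ell=2rB$ and $K=rB^2$. Fix a target noncentrality $\lambda_n\le K$.

We first write "$w$ satisfies $\Psi$ and $u=Jw$" as integer linear equations in binary unknowns. Represent a literal by $w_j$ or $1-w_j$. For each clause, require its literals to sum to $1+c_1+2c_2$, where $c_1,c_2$ are new bits. For each $i\le\ell$, require
$$\sum_jJ_{ij}w_j=u_i+\sum_{a=1}^{\lceil\log_2(n+1)\rceil}2^ac_{ia},$$
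again with new bits. Collect all $d$ unknowns in $x$, and write the equations as $e_i(x)=0$. They have exactly one binary solution $x^*$. For real $x$, define
$$F(x)=\sum_{j=1}^dx_j^2(1-x_j)^2+\sum_ie_i(x)^2.$$

Let $s_i(x)=1-2u_i$. Split $\{1,\dots,\ell\}$ into $r$ pairs of sets of size $B$. Let $V(x)\in\mathbb R^K$ list the products $s_i(x)s_j(x)$ with $i$ in the first set and $j$ in the second set of the same pair. It depends only on $u$, so we also write $V(u)$.

Set $\theta=(t,x)$, so that $q=d+1$. We specify the system $A(\theta)m=M\theta$ by giving one equation for each coordinate of $m$. This is the familiar representation of polynomials by linear systems with affine entries (Valiant, 1979). The positive constants $\tau,\Gamma,\kappa$ are chosen in the proof.

1. For $j\le q$, introduce a coordinate $z_j=\tau\theta_j$. In particular, $z_1=\tau t$.
2. Each term of $F$ is a product of at most four affine functions $f_1,f_2,\dots$. For each term, introduce a chain of coordinates $z^{(1)}=f_1(x)z_1$, $z^{(2)}=f_2(x)z^{(1)}$, and so on. For $i\le\ell$, also introduce $\tilde z_i=s_i(x)z_1$.
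3. Introduce $m_F$, equal to $\Gamma/\tau$ times the sum of the last coordinates of the chains. Introduce $m_G=(\kappa/\tau)\sum_j\theta_jz_j$. For each pair $(i,j)$ listed in $V$, introduce $m_{ij}=\tau^{-1}s_j(x)\tilde z_i$.

The matrix $A(\theta)$ is affine in $\theta$ and unit lower triangular. The coordinates in steps 1 and 2, which we call *auxiliary*, are proportional to $\tau$. The remaining coordinates of $m(\theta)$ are
$$m_F=\Gamma tF(x),\qquad m_G=\kappa\|\theta\|^2,\qquad (m_{ij})=tV(x).\tag{4}$$
Put $t_*=\sqrt{\lambda_n/K}$ and $\theta^*=(t_*,x^*)$. Let $m_u$ equal $t_*V(u)$ in the coordinates $m_{ij}$ and zero elsewhere.

**Proposition 3.** *Suppose $r,B,\lambda_n$ are integers computable in time polynomial in $n$, with $\ell\le n$, $\lambda_n\to\infty$, and $\lambda_n/\sqrt K\to\beta\in[0,\infty)$. If $\beta>0$, suppose also that $r\to\infty$. Then $\kappa,\Gamma,\tau,\sigma$ can be chosen so that these designs form a hard family with bound $\Pi(\beta)$, with $\lambda=\lambda_n+o(1)$.*

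The difficulty does not come from a failure of the rank condition. The $q$ instruments in step 1 have first-stage matrix $\tau I_q$, and its entries are observed with standard error $\sigma\le\tau/(12k^2)$.

### 4.2 Design with heteroskedastic errors

Fix $q\ge2$ and a positive integer $\nu$, and consider formulas with at most $\nu n$ clauses. Put
$$\lambda_n=\sqrt n,\qquad \ell=\lceil2\sqrt n\rceil,\qquad N=2^{3\lceil\nu n/(q-1)\rceil+\ell}.$$

We first pass to $q$ variables with values in $\{1,\dots,N\}$. The grouping of clauses used here is standard in parameterized complexity (see Chen, Huang, Kanj, and Xia, 2006).

Split the clauses into $q-1$ blocks of nearly equal size. For $j<q$, let $x_j$ encode an assignment to the variables of block $j$, together with a vector $u^{(j)}\in\mathbb F_2^\ell$. Let $x_q\in\{1,\dots,2^\ell\}$ encode a vector $u$. Each object has one code. We impose the following requirements:

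- Every $x_j$ is a valid code, each partial assignment satisfies its block, and any two agree on shared variables.
- With $u^{(0)}=0$, the difference $u^{(j)}-u^{(j-1)}$ is the contribution to $Jw$ of the variables that first occur in block $j$.
- $u=u^{(q-1)}$.

Each requirement involves at most two of the $x_j$. Together they take the form $(x_i,x_j)\in E_{ij}\subseteq\{1,\dots,N\}^2$ for all $i<j$. There is exactly one solution $x^*$, and $x_q^*$ encodes $Jw$.

We take $A(\theta)$ diagonal, so that (2) is a grouped design. Given a linear form $z=z(\theta)$, a pole $p\ne0$, and a weight $\tau$, define a group $i$ by
$$A_{ii}(\theta)=p(p-z),\qquad (M\theta)_i=\tau z,\qquad\text{so that}\qquad m_i(\theta)=\frac{\tau}{p-z}-\frac{\tau}{p}.\tag{5}$$
Let $\Lambda$ be the power of two in $[n,2n)$. Put $L=\Lambda^3$, $\omega=N^{-3}$, and $\Delta=\omega/L^3$. We use one group for each pole in the following collections.

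| Collection | Linear form $z$ | Poles | Weight |
|---|---|---|---|
| $U_j$, $j\le q$ | $\theta_j$ | multiples of $\Delta$ in $[-N^3,N^3]$ at distance at least $\omega$ from $\{0,\dots,N\}$ | $L\Delta$ |
| $W_{ij}$, $i<j$ | $\theta_i+(N+1)\theta_j$ | $a+(N+1)\tilde a$, for $(a,\tilde a)\in\{0,\dots,N\}^2$ outside $E_{ij}\cup\{(0,0)\}$ | $1/N$ |
| $Y$ | $\theta_q$ | $a+1/N$, for $a=1,\dots,2^\ell$ | $\sqrt{\lambda_n}/N$ |

We add $q$ *linear groups*, with $A_{ii}=1$ and $m_i(\theta)=\theta_j/N^2$ for $j=1,\dots,q$. These penalize large $\theta$. The collections $U_j$ keep $\theta$ near an integer point, the collections $W_{ij}$ enforce the constraints, and $Y$ carries the signal.

Set $\sigma=N^{-90}$ and $\theta^*=x^*$. Let $m_u$ equal $\sqrt{\lambda_n}$ in the group of $Y$ whose index $a$ encodes $u$, and zero elsewhere.

**Proposition 4.** *These grouped designs form a hard family with bound $\alpha$, and $N\le k\le N^7$ for large $n$.*

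## 5 Conclusion

The failure of grid approximations to the CLR test is one case of a general obstruction. When the number of endogenous regressors is unrestricted, and under standard complexity assumptions, no polynomial-time test retains the power of the CLR test uniformly. The best available guarantee is the power of the AR test. Uniform implementations must therefore accept a cost exponential in $q$, or restrict the variance matrix. Whether a bounded condition number is a sufficient restriction remains open, as does the best constant in the exponent of Theorem 3.

# Supplement

## S-1 Results from complexity theory

**Lemma S-1.1.** *Consider randomized algorithms that find, with probability at least $2/3$, the solution of any formula with exactly one satisfying assignment.*

*(i) Under Assumption 2, none runs in polynomial time.*

*(ii) Under Assumption 3, there are $\delta>0$ and an integer $\nu$ such that none runs in time $O(2^{\delta n})$, even on formulas with $n$ variables and at most $\nu n$ clauses.*

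*Proof.* Part (i) is the theorem of Valiant and Vazirani (1986), combined with the usual reduction to clauses of length three that preserves the number of solutions.

For (ii), Calabro, Impagliazzo, Kabanets, and Paturi (2008) show that Assumption 3 implies the following. For some $\delta_0>0$, no randomized algorithm distinguishes unsatisfiable from uniquely satisfiable formulas in time $O(2^{\delta_0n})$.

Put $\delta=\delta_0/3$. The sparsification lemma of Impagliazzo, Paturi, and Zane (2001) writes any formula, in time $2^{\delta n}n^{O(1)}$, as a disjunction of at most $2^{\delta n}$ formulas on the same variables. Each has at most $\nu n$ clauses, where $\nu$ depends only on $\delta$. If the original formula has exactly one solution, so does one of these. Running the supposed algorithm on each, within its time bound, and checking the answers would take time $2^{2\delta n}n^{O(1)}$. This is a contradiction. ∎

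**Lemma S-1.2 (Goldreich and Levin, 1989).** *Let $w\in\mathbb F_2^n$. Suppose a randomized procedure, given a uniform $v\in\mathbb F_2^n$, returns $v'w$ with probability at least $1/2+\varepsilon$. There is an algorithm, using a number of steps and calls to the procedure that is polynomial in $n/\varepsilon$, which outputs a list containing $w$ with probability at least $1/2$.*

## S-2 Proofs of the propositions

### Proof of Proposition 1

Let $\theta$ be regular, and write $A=A(\theta)$. By (3),
$$Q(\theta)=e'\big(I+\sigma^2\|\theta\|^2A^{-1}(A^{-1})'\big)^{-1}e,\qquad e=S-m(\theta)-\sigma A^{-1}\eta\theta.$$
On $\mathcal E$ we have $\|\sigma A^{-1}\eta\theta\|\le k^{-2}$. Hence
$$\frac{(\|S-m(\theta)\|-k^{-2})_+^2}{1+k^{-8}}\le Q(\theta)\le(\|S-m(\theta)\|+k^{-2})^2.\tag{6}$$

(i) Under $P_0$, $S=\xi$. Put $\varrho=\min(\|\xi-m(\theta)\|,\|\xi\|)\le k$. The lower bound in (6) gives
$$Q(\theta)\ge\varrho^2-2\varrho k^{-2}-k^{-8}\varrho^2\ge\varrho^2-1.$$
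Since $\|\xi\|^2-\varrho^2=G(\theta)_+$, the first claim follows.

If $\theta$ is remote, the Cauchy–Schwarz inequality and (3) give
$$\sqrt{Q(\theta)}\ge\frac{|a'g(\theta)|}{\|A(\theta)'a\|+\sigma\|\theta\|\|a\|}\ge3k^2-\|\xi\|-\|\eta\|_F\ge k\ge\|\xi\|.$$
This proves the second claim.

(ii) Under $P_{m(\theta^*)}$ and on $\mathcal E$, the upper bound in (6) gives
$$LR\ge\|m(\theta^*)+\xi\|^2-(\|\xi\|+k^{-2})^2\ge\lambda+2m(\theta^*)'\xi-1.$$
The variable $2m(\theta^*)'\xi$ is $\mathcal N(0,4\lambda)$.

Next, $c_\alpha(h)>c$ implies $P_0(LR>c\mid h)>\alpha$. The law of $h$ is the same under every $P_m$. Markov's inequality therefore gives $\Pr(c_\alpha(h)>c)\le P_0(LR>c)/\alpha$. A union bound finishes the proof. ∎

### Proof of Proposition 2

Choose a rational $\varepsilon>0$ such that the power at $P_{m(\theta^*)}$ is at least $\bar\pi+2\varepsilon$ for all $(\Psi,J)$ and all large $n$. The finitely many remaining values of $n$ are handled by exhaustive search.

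Given $\Psi$, let $\mathcal O(J,u)$ build the design for $(\Psi,J)$, simulate $R$ from $P_{m_u}$ using (2), and return 1 if the test rejects.

Finite precision suffices for this simulation. The test reads at most $\mathcal T(k)$ places after the binary point, and each entry of $R$ is normal with variance at least $k^{-C_0}$. A draw computed to accuracy $2^{-\mathcal T(k)}k^{-C}$ therefore has the same relevant digits as an exact draw with probability $1-o(1)$. By (F1) and the Box–Muller method, it can be generated in time polynomial in $k+\mathcal T(k)$.

The total variation distance between $P_m$ and $P_{\tilde m}$ is at most $\|m-\tilde m\|$. So (F2) and (F4) give, for large $n$ and every $J$,
$$\Pr(\mathcal O(J,Jw)=1)\ge2^{-\ell}\sum_u\Pr(\mathcal O(J,u)=1)+\varepsilon.\tag{7}$$

What follows is the usual passage from a hard-core bit to a hard-core function. Check directly whether $w=0$, and assume from now on that it is not. For given $J$ and $\bar u\in\mathbb F_2^\ell$, define a predictor of $v'w$. It draws $\zeta$ uniformly from $\mathbb F_2^\ell$, returns 0 if $\mathcal O(J+\zeta v',\bar u)=1$, and returns 1 otherwise.

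Let $J$ and $v$ be independent and uniform, and take $\bar u=Jw$. Then $\tilde J=J+\zeta v'$ is uniform and independent of $(v,\zeta)$, and
$$\bar u=\tilde Jw+(v'w)\zeta.$$
The bit $v'w$ is uniform. When it is 0, $\bar u=\tilde Jw$. When it is 1, $\bar u$ is uniform and independent of $\tilde J$. By (7), the predictor is correct with probability at least $1/2+\varepsilon/2$. It follows that, for at least a fraction $\varepsilon/2$ of the matrices $J$, it is correct with probability at least $1/2+\varepsilon/4$.

The algorithm draws $J$, applies Lemma S-1.2 for each of the $2^\ell$ values of $\bar u$, and checks every listed assignment against $\Psi$. It finds $w$ with probability at least $\varepsilon/4$. Repeating it $O(1/\varepsilon)$ times raises this to $2/3$. Since $\ell\le n\le k_n$, the running time is as stated. ∎

### Proof of Proposition 3

*Step 1: constants and (F1).* The number $k$ of coordinates does not depend on the constants, and it is at least $n$, $q$, and $K$. Let $\kappa$ be the power of two in $(k^{-3}/2,k^{-3}]$. Choose $\rho$, $1/\Gamma$, $\tau$, and $\sigma$, in that order, as negative powers of two that depend only on $k$ and have polynomially bounded reciprocals. We require the following for all $\theta=(t,x)$ with $\|\theta\|\le k^3$:

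- (a) $F(x)\le\rho^2$ implies $k^3\|V(x)-V(x^*)\|\le k^{-2}$;
- (b) $2k\|V(x)\|/(\Gamma\rho^2)\le k^{-2}$;
- (c) $\tau\le\kappa$, and the auxiliary part of $m(\theta)$ has norm at most $k^{-2}$;
- (d) $\sigma\le\tau/(12k^2)$, and $\theta$ is regular.

To obtain (a), note that $F(x)\le\rho^2$ puts each $x_j$ within $2\rho$ of a bit $\bar x_j$, and gives $|e_i(x)|\le\rho$. The coefficients of $e_i$ are integers whose absolute values sum to $O(n)$. For small enough $\rho$, this gives $|e_i(\bar x)|<1$, and hence $e_i(\bar x)=0$. Thus $\bar x=x^*$ and $\|V(x)-V(x^*)\|\le24\sqrt k\,\rho$.

Conditions (b) and (c) can be met because $V(x)$, and the auxiliary coordinates divided by $\tau$, are polynomially bounded on the ball.

For (d), every chain of dependence among the coordinates has at most five links. Therefore $A(\theta)^{-1}=\sum_{i=0}^5(I-A(\theta))^i$, which is polynomially bounded on the ball.

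The matrices $A_j$ have polynomially bounded integer entries. The linear part of the map in (2) and its inverse have polynomially bounded norms. The same holds for $\theta^*$ and for the columns $M_j-A_jm$ of $\mu$, when $m=0$ or $m=m(\theta^*)$. This proves (F1).

*Step 2: every $\theta$ with $\|\theta\|>k^3$ is remote.* Let $a$ have entry 1 in the row of $m_G$, entry $(\kappa/\tau)\theta_j$ in the row of $z_j$, and zeros elsewhere. Then $a'A(\theta)m=m_G$ for every vector $m$. Hence
$$\|A(\theta)'a\|=1,\qquad a'M\theta=\kappa\|\theta\|^2,\qquad\|a\|\le2(\kappa/\tau)\|\theta\|.$$
For $k\ge12$, we have $3k^2\le\kappa\|\theta\|^2/2$. By (d), we also have $3k^2\sigma\|\theta\|\|a\|\le\kappa\|\theta\|^2/2$. Adding these shows that $\theta$ is remote.

*Step 3: (F2) and (F3).* Let $\mathcal V\subset\mathbb R^k$ be the three-dimensional space spanned by $m_{Jw}$ and the coordinate axes of $m_F$ and $m_G$. Work under $P_0$ and on $\mathcal E$. Suppose $\|\theta\|\le k^3$ and $G(\theta)>0$. Then $\|m(\theta)\|<2\|\xi\|\le2k$. There are two cases.

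- If $F(x)\le\rho^2$, then (a) puts $tV(x)$ within $k^{-2}$ of $tV(x^*)$.
- If $F(x)>\rho^2$, then (4) gives $|t|\le2k/(\Gamma\rho^2)$, and (b) gives $\|tV(x)\|\le k^{-2}$.

In both cases, (c) shows that $m(\theta)$ is within $2k^{-2}$ of $\mathcal V$. Writing $\xi_{\mathcal V}$ for the projection of $\xi$ on $\mathcal V$, we get $G(\theta)\le\|\xi_{\mathcal V}\|^2+4/k$. Step 2 and Proposition 1(i) now give
$$LR\le\|\xi_{\mathcal V}\|^2+2\quad\text{on }\mathcal E,\qquad\text{where }\|\xi_{\mathcal V}\|^2\sim\chi^2_3.$$

At $\theta^*$, we have $m_F=0$ and $m_G\le\kappa q\le k^{-2}$. So $m(\theta^*)-m_{Jw}$ has norm at most $2k^{-2}$, and it is orthogonal to $m_{Jw}$. This proves (F2) and $\lambda=\lambda_n+o(1)$. Proposition 1(ii) with $c=\lambda_n/2$ proves (F3).

*Step 4: (F4).* We use the second-moment method (see Ingster and Suslina, 2003). Let $\mathcal L_m=\exp(m'\xi-\|m\|^2/2)$, so that $\mathbb E\mathcal L_m\mathcal L_{\tilde m}=\exp(m'\tilde m)$.

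Put $\bar{\mathcal L}=2^{-\ell}\sum_u\mathcal L_{m_u}$. Let $\mathcal L^\circ$ be the average of $\mathcal L_m$ when the $K$ coordinates $m_{ij}$ are independent $\mathcal N(0,t_*^2)$ and the others are zero. With $\beta_n=\lambda_n/\sqrt K$, we have $t_*^4=\beta_n^2/K$. Gaussian integration gives
$$\mathbb E(\mathcal L^\circ)^2=(1-\beta_n^2/K)^{-K/2},\qquad\mathbb E\bar{\mathcal L}\mathcal L^\circ=e^{\beta_n^2/2}.$$

For independent uniform $u$ and $\tilde u$, we have $m_u'm_{\tilde u}=t_*^2\sum_{i=1}^rX_i\tilde X_i$. Here the $2r$ variables $X_i,\tilde X_i$ are independent, and each is a sum of $B$ independent random signs. Such a sum satisfies $\mathbb Ee^{aX}\le e^{a^2B/2}$. Averaging this over a centered normal $a$ gives $\mathbb Ee^{cX^2}\le(1-2cB)^{-1/2}$ for $0\le c<1/(2B)$. Hence, for large $n$,
$$\mathbb E\bar{\mathcal L}^2\le\Big(\mathbb Ee^{t_*^4BX_1^2/2}\Big)^r\le(1-t_*^4B^2)^{-r/2}=(1-\beta_n^2/r)^{-r/2}.$$
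This bound and the two preceding expressions all tend to $e^{\beta^2/2}$. Therefore $\mathbb E(\bar{\mathcal L}-\mathcal L^\circ)^2\to0$.

Let $f(S)\in[0,1]$ be the probability that the test rejects given $S$. It is the same function under every $P_m$, and $\mathbb Ef(\xi)\le\alpha+o(1)$. The average in (F4) equals
$$\mathbb Ef(\xi)\bar{\mathcal L}=\mathbb Ef(\xi)\mathcal L^\circ+o(1).$$
Now $\mathcal L^\circ$ is the likelihood ratio of $\mathcal N(0,(1+t_*^2)I_K)$ to $\mathcal N(0,I_K)$. By the Neyman–Pearson lemma, the most powerful test for this problem rejects when the sum of squares is large. Under the alternative, the mean of that sum moves by $\lambda_n/\sqrt{2K}\to\beta/\sqrt2$ null standard deviations, and the ratio of variances tends to one. The central limit theorem gives $\mathbb Ef(\xi)\mathcal L^\circ\le\Pi(\beta)+o(1)$. ∎

### Proof of Proposition 4

Throughout, $n$ is large, and implied constants may depend on $q$ and $\nu$. Each $U_j$ has between $N$ and $2N^6L^3+1$ poles. The other groups number $O(N^2)$. Since $L=N^{o(1)}$, we obtain $N\le k\le N^7$ and $\log k=O(\Lambda)$.

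All poles are multiples of $\Delta$, with absolute values in $[\omega,N^3]$. All weights lie in $[N^{-4},1]$. Thus the linear part of the map in (2) has entries with $O(\log k)$ binary digits, and both it and its inverse are polynomially bounded, with absolute constants. Together with the bound on $m(\theta^*)$ in Step 4, this gives (F1).

*Step 1: every $\theta$ is regular or remote.* If $\max_j|\theta_j|\ge6k^2N^2$, let $a$ be the unit vector of the linear group for the largest coordinate. Then
$$|\theta_j|/N^2\ge3k^2(1+\sigma\sqrt q\,|\theta_j|),$$
so $\theta$ is remote.

Otherwise $\|\theta\|\le N^{17}$. If every $|A_{ii}(\theta)|$ is at least $N^{-45}$, then $\sigma\|\theta\|\|A(\theta)^{-1}\|\le N^{-28}\le k^{-4}$, so $\theta$ is regular.

If instead some group has $|p(p-z)|<N^{-45}$, then $|z|\ge\omega/2$ for that group. Hence
$$|\tau z|\ge N^{-7}/2\ge3k^2(N^{-45}+\sigma N^{17}),$$
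and the unit vector of that group shows that $\theta$ is remote.

At $\theta^*$, every $|A_{ii}|$ is at least $\omega^2$. So $\theta^*$ is regular.

*Step 2: $G$ is positive only near $0$ and $x^*$.* Work on the event $\max_i|\xi_i|\le\Lambda$, whose probability tends to one. For regular $\theta$, write $G=\sum_i\gamma_i$, where $\gamma_i=2m_i\xi_i-m_i^2$. Then $\gamma_i\le\min(\Lambda^2,2\Lambda|m_i|)$.

In each collection, the poles are separated from one another and from zero by at least $\tau/L$, where $\tau$ is the weight. Set aside the nearest pole on each side of $z$. By (5) and a harmonic sum, the remaining poles satisfy $\sum|m_i|\le4L(1+\log k)$. Summing over the collections and the linear groups gives
$$\sum_i(\gamma_i)_+=O(\Lambda^5).$$
A group with $|m_i|\ge L/2$ has $\gamma_i\le\Lambda^4-\Lambda^6/4$. Therefore $G(\theta)>0$ requires $|m_i(\theta)|<L/2$ in every group. This has three consequences.

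First, the linear groups give $|\theta_j|<N^3$ for all $j$.

Second, each $\theta_j$ is within $\omega-\Delta$ of some $x_j\in\{0,\dots,N\}$. Otherwise a pole of $U_j$ lies within $\Delta$ of $\theta_j$, and its group has $|m_i|\ge L-L\Delta/\omega\ge L/2$.

Third, $(x_i,x_j)\in E_{ij}\cup\{(0,0)\}$ for all $i<j$. Otherwise a pole of $W_{ij}$ lies within $(N+2)\omega$ of its linear form. The coordinate of $m(\theta)$ for that pole then has absolute value at least $N^2/(N+2)-1/N\ge L/2$.

If one $x_j$ is zero, the third consequence forces all of them to be zero. If none is zero, then $x=x^*$.

*Step 3: $G$ is small near $0$ and $x^*$.* In the two cells found in Step 2, every pole of $W_{ij}$ or $Y$ is at distance at least $1/2$ from its linear form. The only exception is the pole $x_q^*+1/N$ of $Y$. Apart from that group, these collections and the linear groups contribute at most $O(\Lambda\sqrt{\lambda_n}\log k/N)=o(1)$ to $G$. The exceptional group contributes at most the square of one fixed coordinate of $\xi$.

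Let $G_j(z)$ be the contribution of $U_j$ when $\theta_j=z$. Consider the two intervals of radius $\omega-\Delta$ around $0$ and $x_j^*$. On them, the $i$-th nearest pole on either side is at distance at least $i\Delta$. Thus, over the groups of $U_j$,
$$\max|m_i|\le2L,\qquad\sum\Big|\frac{dm_i}{dz}\Big|\le\frac{4L}{\Delta},\qquad\text{and so}\qquad\Big|\frac{dG_j}{dz}\Big|\le\frac{24L^2}{\Delta}.$$
Each interval has length at most $2L^3\Delta$. So there is a deterministic set of at most $100L^5$ points on which the maximum of $G_j$ is within 1 of its supremum over the two intervals.

At each fixed point, $\mathbb E\exp(G_j/2)=1$. The probability that the maximum over this set exceeds $n^{1/4}$ is therefore at most $100L^5\exp(-n^{1/4}/2)$, which tends to zero. Steps 1 and 2 and Proposition 1(i) now give
$$P_0\big(LR>(q+2)n^{1/4}\big)\to0.\tag{8}$$

*Step 4: (F2)–(F4).* The poles of $U_j$ are at distance at least $L^3\Delta$ from both $0$ and $x_j^*$. By (5), the part of $m(\theta^*)$ in $U_j$ has squared norm
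$$O\Big(L^2\sum_{i\ge L^3}i^{-2}\Big)=O(1/L).$$
The parts in $W_{ij}$ and in the linear groups have norm $O(1/N)$. The part in $Y$ differs from that of $m_{Jw}$ by $O(\sqrt{\lambda_n}/N)$. This proves (F2), and it gives $\lambda/\sqrt n\to1$.

Condition (F3) follows from (8) and Proposition 1(ii), with $c=(q+2)n^{1/4}$.

Finally, the vectors $m_u$ are orthogonal. With $\bar{\mathcal L}$ defined as in the proof of Proposition 3,
$$\mathbb E(\bar{\mathcal L}-1)^2=2^{-\ell}(e^{\lambda_n}-1)\le(e/4)^{\sqrt n}\to0.$$
The average in (F4) is therefore within $o(1)$ of the null rejection probability. ∎

## S-3 Proofs of the theorems

In each case we show that the algorithm of Proposition 2 would contradict Lemma S-1.1. It follows that
$$\liminf_{n\to\infty}\ \min_{\Psi,J}P_{m(\theta^*)}(\text{reject})\le\bar\pi.$$
Choosing minimizers along a subsequence, and using (F1) and (F3), gives the required designs.

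**Proof of Theorem 1 and Corollary 1.** Use Proposition 3 for all uniquely satisfiable formulas without repeated clauses. Take $r=1$, $B=\lceil\log_2n\rceil$, and $\lambda_n=\lceil\sqrt B\rceil$. Then $\beta=0$ and $\bar\pi=\Pi(0)=\alpha$. Both $k_n$ and $2^\ell$ are polynomial in $n$. The algorithm would therefore run in polynomial time, contrary to Lemma S-1.1(i). The corollary follows by subtracting the two powers along the resulting sequence. ∎

**Proof of Theorem 2.** By continuity of $\Pi$ and a diagonal argument, it suffices to treat rational $\beta$. Use Proposition 3 for the formulas in Lemma S-1.1(ii), with
$$r=\lceil\log_2n\rceil,\qquad B=\lceil n^{2/3}\rceil,\qquad\lambda_n=\lceil\beta\sqrt K\rceil.$$
There are $O(n+\ell\log n)=O(n)$ unknowns and equations, so $k=K+O(n)$. Since $K\ge n^{4/3}$, we have $k/K\to1$ and $\lambda/\sqrt k\to\beta$. The algorithm would run in time $2^\ell n^{O(1)}=2^{o(n)}$, contrary to Lemma S-1.1(ii). ∎

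**Proof of Theorem 3.** Take $\delta$ and $\nu$ from Lemma S-1.1(ii), and put $c=\min\{1/2,\ \delta/(43C_1\nu)\}$. If $q\ge1/c$, then $q\ge2$ and $cq\ge1$. For the family in Proposition 4, the algorithm would run in time $O(2^\ell N^{7C_1cq})$. Now $\log_2N=3\nu n/(q-1)+o(n)$ and $q/(q-1)\le2$. The running time is therefore at most
$$2^{42C_1c\nu n+o(n)}=O(2^{\delta n}),$$
contrary to Lemma S-1.1(ii). ∎
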